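# A short proof that staged tree models are curved exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Görgen, Leonelli and Marigliano proved that every staged tree model is a curved exponential family. We obtain their theorem, with the same natural parameters, sufficient statistic and cumulant-generating function, from a telescoping product and a single pass through the tree from the leaves to the root. The argument proves more: the set of natural parameters is the graph of a smooth map defined on a whole coordinate subspace. As an application we show directly that regular staged trees are balanced.

**MSC2020 subject classifications:** Primary 62H99; secondary 62B05.

**Keywords and phrases:** Chain Event Graph, Curved Exponential Family, Graphical Model, Staged Tree.

## 1. Introduction

A staged tree describes a discrete process by an event tree in which some vertices share their transition probabilities (Smith and Anderson, 2008; Collazo, Görgen and Smith, 2018). The resulting models include all discrete Bayesian networks. Görgen, Leonelli and Marigliano (2022, Theorem 1) proved that they are curved exponential families, which is the setting in which Haughton (1988) justified the Bayesian information criterion. We give a short, self-contained proof of this theorem for arbitrary staged trees.

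Earlier arguments recover the transition probabilities from the joint distribution as ratios of marginal probabilities. Görgen, Leonelli and Marigliano first show in this way that a tree without stages parametrizes the whole open simplex. They then establish an exponential form by induction on the tree, deduce that its natural parameters define a diffeomorphism, and apply this map to the kernel of the linear stage constraints. Geiger and Meek (1998) had treated Bayesian networks with local structure similarly, using the regular value theorem and two changes of coordinates. The shortest approach known to us is the one Evans and Richardson (2014) use for mixed graphs: find a smooth left inverse of the parametrization, deduce that the Jacobian has full rank, and invoke a theorem on maps of full rank. It carries over to staged trees if one combines the inversion formula of Duarte and Görgen (2020, Lemma 1) with the exponential form of the multinomial distribution.

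Our proof needs no marginal probabilities, no preliminary treatment of the saturated model, no rank computation and no form of the inverse function theorem. We keep the natural parameters of Görgen, Leonelli and Marigliano. The new step is to visit descendants before ancestors and to represent each stage by the first of its vertices to be visited. The natural parameters at these vertices can then be prescribed freely, and an explicit recursion determines everything else. The model is therefore a manifold because it is the graph of a function. We have not found this stronger statement in the literature.

## 2. Staged Trees

### 2.1. Probability trees numbered from the leaves

Let $\mathcal T$ be a finite rooted tree in which every inner vertex has at least two children. We number the inner vertices $v_1,\dots,v_k$ so that **each comes after all of its descendants**, for instance by decreasing distance from the root. The root is thus $v_k$. The children of $v_i$ are $v_{i1},\dots,v_{i\kappa_i}$, and $ij$ denotes the edge from $v_i$ to $v_{ij}$.

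A *labelling* $\theta=(\theta_1,\dots,\theta_k)$ gives each $v_i$ a vector $\theta_i=(\theta_{i1},\dots,\theta_{i\kappa_i})$ of positive numbers with sum one. A random walk which starts at the root and has these transition probabilities follows the root-to-leaf path $x$ with probability

$$p_\theta(x)=\prod_{ij\in x}\theta_{ij}.$$

### 2.2. Stages and their first vertices

The tree is *staged* if its inner vertices are partitioned into *stages*, where the vertices of a stage have equally many children. Let $\Theta_{\mathcal T}$ be the set of labellings with $\theta_i=\theta_s$ whenever $v_i$ and $v_s$ share a stage. Here children are numbered so that identified edges have the same second index. The *staged tree model* is $\{p_\theta\mid\theta\in\Theta_{\mathcal T}\}$. Paths may have different lengths, and a path may meet a stage several times.

Let $r(i)$ be the smallest index of a vertex in the stage of $v_i$, and put

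$$R=\{i\mid r(i)=i\},\qquad d=\sum_{i\in R}(\kappa_i-1),\qquad d_0=\sum_{i=1}^k(\kappa_i-1).$$

The labels $\theta_{ij}$ with $i\in R$ and $j<\kappa_i$ identify $\Theta_{\mathcal T}$ with an open subset of $\mathbb R^d$.

## 3. The natural parameters form the graph of a smooth map

### 3.1. Exponential families

Let $\mathcal X$ be a finite set and $h$ a positive function on it. A statistic $T:\mathcal X\to\mathbb R^m$ is *minimal* if the differences $T(x)-T(y)$ span $\mathbb R^m$. The distributions

$$q_\eta(x)=h(x)\exp\bigl(\eta^\top T(x)-\psi(\eta)\bigr),\qquad \eta\in\mathbb R^m,$$

are then distinct and form a *regular exponential family* with natural parameter $\eta$. The normalizing term $\psi$ is the cumulant-generating function.

A subfamily $\{q_\eta\mid\eta\in\mathcal N\}$ is a *curved exponential family* of dimension $d$ if $\mathcal N$ is a $d$-dimensional smooth embedded submanifold of $\mathbb R^m$ (Kass and Vos, 1997; Geiger and Meek, 1998). The only submanifolds we need are graphs $\{(u,F(u))\mid u\in\mathbb R^d\}$ of smooth maps $F:\mathbb R^d\to\mathbb R^{m-d}$. Such a set is flattened by the global chart $(u,w)\mapsto(u,w-F(u))$.

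### 3.2. The ambient regular family

The following definitions are those of Görgen, Leonelli and Marigliano (2022, Proposition 1). Call the last edge $i\kappa_i$ at each inner vertex *downward*. For any vertex $v$, let $N(v)$ be the product of the labels met when following downward edges from $v$ to a leaf, so that $N(v)=1$ if $v$ is a leaf. Abbreviate $N_i=N(v_i)$ and $N_{ij}=N(v_{ij})$, and set

$$\eta_{ij}(\theta)=\log\frac{\theta_{ij}N_{ij}}{N_i}=\log\frac{\theta_{ij}N_{ij}}{\theta_{i\kappa_i}N_{i\kappa_i}}.\tag{1}$$

This vanishes on downward edges. Its values on the other edges form a vector $\eta(\theta)\in\mathbb R^{d_0}$. Let $T(x)\in\{0,1\}^{d_0}$ record which of these other edges lie on the root-to-leaf path $x$, and take $h\equiv1$.

Formula (1) reweights the edges by a function of their endpoints, as in weight pushing for automata (Mohri, 2004). Such a reweighting telescopes along paths, which gives the exponential form at once.

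**Lemma 1.** *The statistic $T$ is minimal. For every labelling $\theta$ we have $p_\theta=q_{\eta(\theta)}$ and $\psi(\eta(\theta))=-\log N_k$.*

*Proof.* For $j<\kappa_i$, consider the two root-to-leaf paths which leave $v_i$ by the edges $ij$ and $i\kappa_i$, respectively, and then continue downward. Their values of $T$ differ by the unit vector with index $ij$, so $T$ is minimal.

Along any root-to-leaf path $x$, the factors $N(v)$ at the intermediate vertices cancel, so

$$\exp\bigl(\eta(\theta)^\top T(x)\bigr)=\prod_{ij\in x}\theta_{ij}\frac{N_{ij}}{N_i}=\frac{p_\theta(x)}{N_k}.\qquad\square$$

### 3.3. Curved exponential families

Split $\eta=(\eta_R,\eta_{R^c})$ into the $d$ coordinates $\eta_{ij}$ with $i\in R$ and the remaining $d_0-d$.

**Theorem 1.** *Every staged tree model is a curved exponential family of dimension $d$. More precisely, $\eta_R:\Theta_{\mathcal T}\to\mathbb R^d$ is a bijection with smooth inverse, and $\eta(\Theta_{\mathcal T})$ is the graph of a smooth map $F:\mathbb R^d\to\mathbb R^{d_0-d}$.*

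*Proof.* Let $u\in\mathbb R^d$ and put $u_{i\kappa_i}=0$ for $i\in R$. By (1), the equation $\eta_R(\theta)=u$ says that for each $i\in R$ the vector $(\theta_{ij}N_{ij})_j$ is proportional to $(e^{u_{ij}})_j$. So a labelling lies in $\Theta_{\mathcal T}$ and solves this equation if and only if, for all $i$ and $j$,

$$\theta_{ij}=\begin{cases}\dfrac{e^{u_{ij}}/N_{ij}}{\sum_{l=1}^{\kappa_i}e^{u_{il}}/N_{il}}&\text{if } i\in R,\\[3ex] \theta_{r(i)j}&\text{if } i\notin R.\end{cases}\tag{2}$$

In the first case the $N_{il}$ involve only labels at proper descendants of $v_i$, and in the second case $r(i)<i$. In both cases, therefore, the right-hand sides form a positive probability vector which is a smooth function of $u$ and $\theta_1,\dots,\theta_{i-1}$ alone. Reading (2) for $i=1,\dots,k$ in turn, we see that it has exactly one solution $\theta(u)$, and that this solution is smooth in $u$. Hence $\eta(\Theta_{\mathcal T})$ is the graph of $F(u)=\eta_{R^c}(\theta(u))$, and Lemma 1 completes the proof. $\square$

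Some authors define a curved family by asking that $\theta\mapsto\eta(\theta)$ be a smooth injection of full rank with continuous inverse. This also holds, since $\eta\mapsto\theta(\eta_R)$ is a smooth left inverse. When every stage is a single vertex, the theorem gives $\eta(\Theta_{\mathcal T})=\mathbb R^{d_0}$. The regularity of the saturated model, from which the original proof starts, is thus a special case.

The two examples below are binary trees, and we write $\eta_i$ for $\eta_{i1}$.

**Example 1.** Consider the collider $X\to Z\leftarrow Y$ on binary variables. The root $v_7$ has children $v_5,v_6$, whose children are $v_1,v_2$ and $v_3,v_4$, respectively. The only stage with more than one vertex is $\{v_5,v_6\}$, so every coordinate except $\eta_6$ is free. The first four steps of (2) give $N_i=1/(1+e^{\eta_i})$ for $i\le4$, and $\theta_6=\theta_5$ then yields

$$\eta_6=\eta_5+\log\frac{(1+e^{\eta_1})(1+e^{\eta_4})}{(1+e^{\eta_2})(1+e^{\eta_3})}.$$

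Up to numbering, this is the equation in Example 2 of Görgen, Leonelli and Marigliano (2022).

**Example 2.** Toss a coin with probability $a$ of heads, and toss it once more if it shows heads. The root $v_2$ and its first child $v_1$ share a stage. Here $\eta_1=\log(a/(1-a))$ and $\eta_2=\log a$, so the model is the curve $\eta_2=\eta_1-\log(1+e^{\eta_1})$, $\eta_1\in\mathbb R$. The coordinate $\eta_2$ takes only negative values. Thus the second assertion of Theorem 1 would fail for an arbitrary choice of stage representatives.

### 3.4. Regular subfamilies

We end with an application of the stronger conclusion of Theorem 1. The model is itself a regular exponential family exactly when $\eta(\Theta_{\mathcal T})$ is an affine subspace, that is, when $F$ is affine.

Regard the labels as indeterminates which are identified within stages but need not sum to one. Then $N_{ij}$ is a monomial in the downward labels. Let $t_{ij}$ be the sum, over all paths from $v_{ij}$ to a leaf, of the product of the labels on the path.

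**Corollary 1.** *The following are equivalent, where $v_i,v_s$ range over pairs of vertices in a common stage and $1\le j\le\kappa=\kappa_i=\kappa_s$.*

- *(a) The model is a regular exponential family.*
- *(b) The monomial identities $N_{ij}N_{s\kappa}=N_{sj}N_{i\kappa}$ hold.*
- *(c) The tree is balanced, meaning that the polynomial identities $t_{ij}t_{s\kappa}=t_{sj}t_{i\kappa}$ hold.*

The equivalence of (a) and (b) and the implication from (c) to (b) are due to Görgen, Leonelli and Marigliano (2022, Propositions 2 and 3), and we repeat their argument for the latter. The implication from (b) to (c) is their Conjecture 1. An algebraic counterpart is known: the ideal of the model is toric if and only if the tree is balanced (Duarte and Görgen, 2020, Theorem 10; see also Görgen, Maraj and Nicklasson, 2022, Theorem 2.4). The proof below does not use it.

*Proof.* For any positive values of the indeterminates, (1) defines $\eta$ and gives

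$$\eta_{ij}-\eta_{sj}=\log\frac{N_{ij}N_{s\kappa}}{N_{sj}N_{i\kappa}}.\tag{3}$$

(b) $\Rightarrow$ (a). By (3), $F$ only copies coordinates, so it is linear.

(a) $\Rightarrow$ (b). Since $F$ is affine, the left-hand side of (3) equals $c+b^\top\eta_R$ on $\Theta_{\mathcal T}$ for some $c\in\mathbb R$ and $b\in\mathbb R^d$. The functions $1$ and $\log\theta_{al}$, for $a\in R$ and $l\le\kappa_a$, are linearly independent on $\Theta_{\mathcal T}$, because any one of these labels can tend to zero while the others stay bounded away from zero. The monomials $N(v)$ contain only downward labels. Comparing the coefficients of $\log\theta_{al}$ for $l<\kappa_a$ therefore gives $b_{al}=0$. So the right-hand side of (3) is constant, and by linear independence all exponents in the quotient vanish.

(c) $\Rightarrow$ (b). Setting every label that is not downward to zero turns $t_{ij}$ into $N_{ij}$.

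(b) $\Rightarrow$ (c). Let $w$ be any positive values of the indeterminates. By Theorem 1 there is a $\theta\in\Theta_{\mathcal T}$ with $\eta_R(\theta)=\eta_R(w)$. By (b) and (3), $\eta(\theta)=\eta(w)$. The cancellation in Lemma 1, applied to the subtree at $v_{ij}$, shows that

$$\frac{t_{ij}}{N_{ij}}=\sum_y\prod_{al\in y}e^{\eta_{al}},$$

where $y$ runs over the paths from $v_{ij}$ to a leaf. This ratio thus has the same value at $w$ and at $\theta$. Since $t_{ij}(\theta)=1$, we obtain $t_{ij}(w)=N_{ij}(w)/N_{ij}(\theta)$ for every edge $ij$. Applying (b) at $w$ and at $\theta$ gives the identities in (c) at $w$. They hold for all positive $w$, and hence as polynomial identities. $\square$
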